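# ADAPTIVE POSTERIOR RATES FOR FELLER–DIRICHLET PRIORS WITH A GENERAL EXPONENTIAL RANDOM SCHEME

Claude

*Autonomous unpublished manuscript*

*Abstract:* Every regular natural exponential family on the line generates, through Feller's approximation operators, a mixture prior on densities. Petrone and Veronese (2010) gave conditions for the Kullback-Leibler property of these priors, hence for weak consistency, and left the question of rates open. We obtain rates for all such families at once. The mixing distribution is a Dirichlet process independent of the order of the operator, and the order is integer valued or the family is infinitely divisible. The true density has local smoothness $\beta>0$ on a length scale subject to a moment condition, and the base measure is not too small relative to it. If the true density has light tails, on a scale set by the family, and the prior on the order does not decay too fast, the posterior contracts almost surely in Hellinger distance at the minimax rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor. This holds for every $\beta$, with a prior that does not depend on $\beta$. We also give rates for heavier tails, and show that for these priors the Kullback-Leibler property alone implies strong consistency.

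*Key words and phrases:* Adaptation, Bernstein polynomials, Dirichlet process, Feller operators, Kullback-Leibler support, natural exponential family, posterior contraction.

## 1. Introduction

In Bayesian density estimation by mixtures, the kernel should suit the sample space. Petrone and Veronese (2010) showed that the approximation operators of Feller (1971, Chap. VII) make this choice systematically. A natural exponential family (NEF) with mean space $(a,b)$ determines kernels on $(a,b)$, indexed by an order $k$ that acts as a smoothing parameter. The binomial, Poisson, Gaussian and gamma families give beta, Erlang, Gaussian and inverse-gamma kernels. The first case is the Bernstein prior of Petrone (1999).

The main statistical results of Petrone and Veronese are their Theorems 6 and 7. These place a density in the Kullback-Leibler support of the prior when it is itself a suitable mixture, or is continuous and bounded with bounded support. Weak consistency then follows from Schwartz (1965). Wu and Ghosal (2008) proved the Kullback-Leibler property for many other kernels and densities.

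Rates of convergence have been studied one kernel at a time. Nearly minimax rates, adaptive to the smoothness $\beta$, are known for Gaussian kernels (Kruijer, Rousseau and van der Vaart (2010), Shen, Tokdar and Ghosal (2013)) and for inverse-gamma kernels (Bochkina and Rousseau (2017)). For the Bernstein prior, the known bounds are $n^{-\beta/(2\beta+2)}$ up to logarithms, for $\beta\le2$ (Ghosal (2001), Walker, Lijoi and Prünster (2007), Kruijer and van der Vaart (2008)). The minimax exponent was reached by changing the model: by coarsening the polynomials, for $\beta\le1$, in the last of these papers, and by using a continuum of beta kernels in Rousseau (2010). Since Feller operators converge slowly, Petrone and Veronese (2010, Sec. 5) suggested that their priors might also need modification. We know of no rate for the Poisson scheme, or for a general NEF.

We show that the kernels need no modification. Our main result, Theorem 3, gives a contraction rate for every regular NEF when the mixing distribution is a Dirichlet process. It assumes a local regularity condition on the true density $f_0$ (Definition 1), a lower bound on the base measure, and a condition on the possible values of $k$ that integers always satisfy. The tails of $f_0$ enter through one covering number. When this number grows logarithmically and the prior on $k$ is heavy enough, for instance $p(k)\propto k^{-2}$, the rate is $n^{-\beta/(2\beta+1)}$ up to a power of $\log n$. For the Bernstein prior this improves the published exponent. For Gaussian and inverse-gamma kernels it gives, under our conditions, a smaller power of $\log n$ than those of Shen, Tokdar and Ghosal and of Bochkina and Rousseau, with no upper bound on the tails of the prior.

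The difficulty is that a general kernel has no closed form, is not a translate of a fixed function, and need not be continuous in the mixing variable or in $k$. We therefore use only properties that all NEFs share: a moment recursion, analyticity in the natural parameter, and the Neyman-Pearson lemma.

Section 2 treats the approximation of a smooth density. Section 3 contains the results on prior mass and on the posterior, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Approximation with an Exponential Random Scheme

### 2.1. Preliminaries

Consider a regular NEF on $\mathbb R$, with densities $\exp\{\theta y-M(\theta)\}$ with respect to a measure $\nu$, and open natural parameter space $\Theta$. The mean $M'$ maps $\Theta$ onto an interval $(a,b)$. Write $\theta(x)$ for its inverse and $V(x)=M''(\theta(x))$ for the variance function.

Let $\Lambda$ be the set of $k>0$ for which $kM$ is a cumulant transform. It contains the positive integers. For $k\in\Lambda$, let $Z_{k,x}$ have density $\exp\{k[\theta(x)z-M(\theta(x))]\}$ with respect to the appropriate measure $\nu_k$, so that it has mean $x$ and variance $V(x)/k$. These variables form an *exponential random scheme* (ERS). Put

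$$H_k(x;z)=P(Z_{k,x}\ge z),\qquad h_k(x;z)=\frac{\partial H_k(x;z)}{\partial x}=\frac{k}{V(x)}E\big[(Z_{k,x}-x)1\{Z_{k,x}\ge z\}\big].\tag{2.1}$$

For $z\in(a,b)$, the function $h_k(\cdot;z)$ is a probability density on $(a,b)$ (Petrone and Veronese (2010, Theorem 2)). For a distribution function $U$ concentrated on $(a,b)$, the Feller operator $E\,U(Z_{k,x})$ has density

$$b_{k,U}(x)=\int h_k(x;z)\,dU(z).$$

We write $b_{k,u}$ when $dU=u\,dz$.

By (2.1), $h_k(x;\cdot)$ is nondecreasing to the left of $x$ and nonincreasing to the right. Fubini's theorem shows that it is the density of a variable $Z^*_{k,x}$ in $(a,b)$ such that, for polynomials $\varphi$,

$$E\varphi'(Z^*_{k,x})=\frac{k}{V(x)}E\big[(Z_{k,x}-x)\varphi(Z_{k,x})\big].\tag{2.2}$$

This is the zero-bias transform of Goldstein and Reinert (1997).

Throughout, $f_0$ is a density on $(a,b)$ with law $F_0$. We write $d_H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$ and $KL(f_1,f_2)=\int f_1\log(f_1/f_2)$.

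### 2.2. Approximation of a smooth density

We measure smoothness by a local length $\lambda(x)$ over which $f_0$ and $V$ are well behaved. Let $\beta>0$, and let $r$ be the largest integer strictly less than $\beta$.

**Definition 1.** The density $f_0$ is *$\beta$-regular* for the ERS if there are a Borel set $\mathcal X\subset\{f_0>0\}$ with $F_0(\mathcal X)=1$, and measurable functions $\lambda>0$ and $R\ge1$ on $\mathcal X$, with the following properties. In (i) and (ii), $x\in\mathcal X$, $\lambda=\lambda(x)$ and $J_x=(x-\lambda,x+\lambda)\cap(a,b)$.

(i) On the complex disc $|\zeta-x|<2\lambda$ there is a holomorphic function, bounded by $R(x)^2\lambda^2$, that agrees with $V$ at the points of $(a,b)$ in the disc.

(ii) $f_0$ is $r$ times differentiable on $J_x$, with $\lambda^j|f_0^{(j)}(x)|\le f_0(x)/4$ for $1\le j\le r$, and
$$\lambda^\beta|f_0^{(r)}(y)-f_0^{(r)}(x)|\le \tfrac14f_0(x)|y-x|^{\beta-r},\qquad y\in J_x.$$

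(iii) $\int R^\gamma f_0<\infty$ for some $\gamma>2\beta$.

Informally, the kernels resolve the length $\lambda(x)$ once $k$ exceeds $R(x)^2$. The constant $1/4$ is only a normalization, since $\lambda$ can be shrunk by a constant factor. By Taylor's theorem it gives

$$\tfrac12f_0(x)\le f_0(y)\le\tfrac32f_0(x),\qquad y\in J_x.\tag{2.3}$$

**Theorem 1.** *Let $f_0$ be $\beta$-regular. There are $\beta'>\beta$ and $C$ such that, for all large $k\in\Lambda$, some density $u_k\le2f_0$ satisfies*
$$d_H^2(f_0,b_{k,u_k})\le Ck^{-\beta},\qquad F_0(b_{k,u_k}<f_0/3)\le Ck^{-\beta'}.$$

The density $u_k$ is obtained by correcting $f_0$ with its derivatives. For particular kernels this idea is due to Rousseau (2010) and Kruijer, Rousseau and van der Vaart (2010). Here the correction comes from the moment recursion for operators of exponential type (Ismail and May (1978)).

**Example 1 (arbitrary ERS).** Suppose $f_0$ vanishes outside a compact subset of $(a,b)$. Since $V$ is real analytic, (i) holds for all small $\lambda$ with $R=C/\lambda$. It therefore suffices that (ii) holds with $\int\lambda^{-\gamma}f_0<\infty$, a condition that does not involve the NEF. For $a<a'<b'<b$, the density proportional to $\exp\{-1/[(x-a')(b'-x)]\}$ on $(a',b')$ qualifies for every $\beta$.

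**Example 2 (discrete ERS).**

*Binomial scheme.* Here $V(x)=x(1-x)$. A positive $\beta$-Hölder density on $[0,1]$ is $\beta$-regular, with $\lambda$ and $R$ constant. The beta density with parameters $(s,s')$ is $\beta$-regular for $\beta<\min(s,s')$, with $\lambda=cx(1-x)$ and $R^2=C/[x(1-x)]$.

*Poisson scheme.* Here $V(x)=x$, and (i) holds with $R^2=1+(x+2\lambda)/\lambda^2$. The density need not vanish at zero. The exponential density is $\beta$-regular for every $\beta$, with $\lambda$ constant.

**Example 3 (continuous ERS).**

*Gaussian scheme.* Take $V\equiv1$ and $R=1+1/\lambda$. Shen, Tokdar and Ghosal (2013) assume that $|f_0^{(r)}(x+y)-f_0^{(r)}(x)|\le L(x)e^{\tau_0y^2}|y|^{\beta-r}$, and that $(|f_0^{(j)}|/f_0)^{1/j}$ and $(L/f_0)^{1/\beta}$ have finite $F_0$-moments of some order greater than $2\beta$. Such a density is $\beta$-regular: let $1/\lambda$ be a large multiple of one plus the sum of these functions.

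*Gamma scheme.* Here $V(x)=x^2$ and $R=2+x/\lambda$. The gamma, Weibull, log-normal and half-Cauchy densities are $\beta$-regular for every $\beta$.

## 3. Consequences for Bayesian Nonparametric Inference

Let $\pi_B$ be the law of $b_{k,U}$ under the following prior.

**(P)** The order $k\sim p$ and the mixing distribution $U\sim DP(\alpha G)$ are independent, where $\alpha>0$ and $G$ is a probability measure on $(a,b)$. The law $p$ is carried by a set $\Lambda_0\subset\Lambda$ such that $k'-k\in\Lambda$ whenever $k<k'$ belong to $\Lambda_0$.

The last requirement holds for any NEF if $k$ is integer valued. It holds for any $p$ if the NEF is infinitely divisible. Thus it is no restriction in Examples 2 and 3.

### 3.1. Prior mass of Kullback-Leibler neighborhoods

We begin with a quantitative form of Theorem 7 of Petrone and Veronese (2010).

**Theorem 2.** *Let $f_0$ be bounded and $\beta$-regular, and vanish outside a compact subset of $(a,b)$. Let $U\sim DP(\alpha G)$, where $G$ has a density bounded away from zero on compact subsets of $(a,b)$. There is a constant $C$ such that, for all large $k\in\Lambda$,*
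$$P\big(KL(f_0,b_{k,U})\le Ck^{-\beta}\big)\ge\exp\{-C\sqrt k(\log k)^{3/2}\}.$$

The order $\sqrt k$ in the exponent is what makes the minimax rate possible. A Bernstein density of order $k$ has $k$ weights, but its kernels overlap, and far fewer components reproduce it accurately. A Dirichlet process gives substantial mass to such sparse mixtures.

### 3.2. Contraction of the posterior

**Definition 2.** A *cell* is a nondegenerate compact interval $Q$ whose concentric triple $3Q$ lies in $\Theta$ and satisfies $|Q|^2\sup_{3Q}M''\le1$. We identify a cell with its image in $(a,b)$. For $0<\eta<1$, let $S(\eta)$ be the least number of cells whose union has $F_0$-probability at least $1-\eta$.

Finitely many cells cover any compact subset of $(a,b)$, so $S(\eta)$ is finite. From now on, $X_1,X_2,\ldots$ are i.i.d. with density $f_0$.

**Theorem 3.** *Consider any regular NEF and a prior satisfying* (P). *Let $f_0$ be $\beta$-regular, and let $G$ have a density $g$ with*
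$$\int(f_0/g)^\delta f_0<\infty\quad\text{for some }\delta>0.\tag{3.1}$$
*Let $0<\epsilon_n=O(n^{-c})$ for some $c>0$, put $K_n=\epsilon_n^{-2/\beta}$, and suppose that*
$$S\Big(\frac{\epsilon_n^2}{\log n}\Big)\sqrt{K_n}\,(\log n)^{3/2}-\log p([K_n,2K_n])=O(n\epsilon_n^2).\tag{3.2}$$
*Then, for some constant $C_*$,*
$$\pi_B\big(d_H(b_{k,U},f_0)>C_*\epsilon_n\mid X_1,\ldots,X_n\big)\to0\quad\text{almost surely}.$$
*Moreover, the predictive densities $\hat f_i=E(b_{k,U}\mid X_1,\ldots,X_i)$ satisfy $n^{-1}\sum_{i=0}^{n-1}E\,KL(f_0,\hat f_i)=O(\epsilon_n^2)$.*

Substitution in (3.2) gives explicit rates.

**Corollary 1.** *Assume* (P) *and* (3.1), *let $f_0$ be $\beta$-regular, and suppose that $p([K,2K])\ge\exp\{-C\sqrt K(\log K)^{3/2}\}$ for all large $K$. The conclusions of Theorem 3 hold with the following rates.*

(a) *If $S(\eta)=O((\log(1/\eta))^\sigma)$ as $\eta\to0$, for some $\sigma\ge0$,*
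$$\epsilon_n=\big\{(\log n)^{\sigma+3/2}/n\big\}^{\beta/(2\beta+1)}.$$

(b) *If $S(\eta)=O(\eta^{-\sigma})$ for some $\sigma>0$,*
$$\epsilon_n=\big\{(\log n)^{\sigma+3/2}/n\big\}^{\beta/(2\beta+1+2\beta\sigma)}.$$

The proof of Theorem 3 has three steps beyond Theorem 1.

1. On each cell, all kernels of order $k$ lie close to a linear space of dimension $O(\sqrt{k\log n})$. Carathéodory's theorem then gives sparse mixtures, as in Ghosal and van der Vaart (2001). We apply it to randomly drawn atoms, in the spirit of random cubature (Hayakawa, Lyons and Oberhauser (2023)), so no continuity in $z$ is needed.
2. Observations at which the approximation is poor are assigned clusters of their own. This avoids tail estimates for the kernel.
3. We construct tests on the stick-breaking sieve of Shen, Tokdar and Ghosal (2013). The entropy bound rests on the fact that two functions $H_k(\cdot;z)$ cross at most once.

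The third step uses no smoothness, and also yields the following result.

**Theorem 4.** *Consider any regular NEF and a prior satisfying* (P). *If $f_0$ is in the Kullback-Leibler support of $\pi_B$, then $\pi_B(d_H(b_{k,U},f_0)>\epsilon\mid X_1,\ldots,X_n)\to0$ almost surely for every $\epsilon>0$.*

Thus, under (P), the weak consistency obtained by Petrone and Veronese (2010) is strong consistency. Bariletto and Walker (2026) prove an implication of this kind for Gaussian location mixtures, under a logarithmic moment condition, for priors with a conjugate component. They also allow priors that (P) excludes.

**Example 1 ctd.** For a compactly supported density, $S$ is bounded. Corollary 1(a) applies with $\sigma=0$, whatever the NEF.

**Example 2 ctd.**

*Binomial scheme.* Since $M''(\theta)\le\min(1/4,e^{-|\theta|})$, the intervals $[-1,1]$ and $\pm[t,5t/4]$, $t>0$, are cells. For the densities of Example 2, $S(\eta)=O(\log\log(1/\eta))$, and (3.1) holds with $G$ uniform. With $p(k)\propto k^{-2}$, the Bernstein-Dirichlet posterior therefore has rate (a) for any $\sigma>0$. With a geometric $p$, (3.2) gives $n^{-\beta/(2\beta+2)}$ instead. This is the exponent in the earlier literature, now valid for all $\beta$ and without a logarithmic factor.

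*Poisson scheme.* Here $M''(\theta)=e^\theta$. The intervals $[-5t/4,-t]$ are again cells, and $O(\sqrt x)$ cells cover the means in $[1/e,x]$. If $f_0(x)\le Ce^{-cx^\tau}$, then (a) applies with $\sigma=1/(2\tau)$.

**Example 3 ctd.**

*Gaussian scheme.* Intervals of length one are cells. If $f_0(x)\le Ce^{-c|x|^\tau}$ for large $|x|$, then (a) applies with $\sigma=1/\tau$. The power of $\log n$ is
$$\frac{3\beta}{4\beta+2}+\frac{\beta}{\tau(2\beta+1)}.$$
In one dimension, Theorem 1 of Shen, Tokdar and Ghosal (2013) requires a power greater than $1+\beta/[\tau(2\beta+1)]$. Their conditions on the prior differ from ours: they bound its tails from above and do not assume (3.1). If $f_0$ has only a moment of order $s$, then (b) applies with $\sigma=1/s$. See Naulet and Rousseau (2016) for tail-dependent rates in regression.

*Gamma scheme.* Here $M''(\theta)=\theta^{-2}$, and the intervals $[-5t/4,-t]$ are cells. If $\int(x^s+x^{-s})f_0<\infty$ for some $s>0$, then (a) applies with $\sigma=1$, and the power of $\log n$ is $5\beta/(4\beta+2)$. For the same kernel, Bochkina and Rousseau (2017, Corollary 2.1) obtain $(5\beta+1)/(4\beta+2)$ in $L_1$ distance. Their smoothness class is similar but not identical to ours, and they require more than two moments of $1/X$.

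## 4. Final Remarks

Theorem 3 is an upper bound. The power of $n$ in Corollary 1(a) is the minimax one for $\beta$-Hölder densities. We do not claim that the logarithmic factor, or the rate in (b), is optimal. Definition 1 also asks for more than Hölder continuity near the zeros of $f_0$.

The qualitative theorems of Petrone and Veronese (2010) allow any mixing prior with full weak support, whereas a rate needs quantitative information on the prior. We have used the stick-breaking representation and the predictive rule of the Dirichlet process. Other mixing priors and multivariate families remain to be studied.

## Appendix

Constants $C$ may change from line to line. They do not depend on $k$, $n$ or $x$.

### A.1. Proof of Theorem 1

*Step 1: moments.* Put $v=V/k$, $\mu_j(x)=E(Z_{k,x}-x)^j$ and $m_j(x)=E(Z^*_{k,x}-x)^j$. Then $\mu_0=1$ and $\mu_1=0$. Differentiation under the integral sign and (2.2) give

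$$\mu_{j+1}=v(\mu_j'+j\mu_{j-1}),\qquad m_j=\frac{\mu_{j+2}}{(j+1)v}=\mu_j+\frac{\mu_{j+1}'}{j+1}.$$

In particular,

$$m_2=v+(v'^2+vv'')/3.\tag{A.1}$$

Say that a function has *type* $(l,j)$ if it is a linear combination, with numerical coefficients, of products $V^{(i_1)}\cdots V^{(i_l)}$ with $i_1+\cdots+i_l=2l-j$. Such a function is zero if $j>2l$. Types add under multiplication, and differentiation turns $(l,j)$ into $(l,j-1)$. By induction, $\mu_j$ and $m_j$ are finite sums over $l$ of $k^{-l}$ times a function of type $(l,j)$. Write $m_j/j!=\sum_lk^{-l}c_{l,j}$ accordingly.

Fix $x\in\mathcal X$, and put $\lambda=\lambda(x)$, $R=R(x)$ and $\vartheta=R/\sqrt k$. For $y\in(a,b)$ with $|y-x|\le\lambda$, Cauchy's inequality gives $|V^{(i)}(y)|\le i!R^2\lambda^{2-i}$. So a function of type $(l,j)$ is bounded at such $y$ by $CR^{2l}\lambda^j$. If $\vartheta\le1$, it follows that

$$|\mu_j(y)|\le C_j(\vartheta\lambda)^j,\qquad E|Z^*_{k,x}-x|^s\le C_s(\vartheta\lambda)^s\quad(s>0).\tag{A.2}$$

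The second bound holds first for even integers $s$, and then for all $s$ by Lyapunov's inequality.

*Step 2: the correction.* Let $\partial=d/dx$ and $L_l=\sum_{j=0}^{2l}c_{l,j}\partial^j$, so that $L_0$ is the identity. Define $T_0=L_0$ and $T_l=-\sum_{i=1}^lL_iT_{l-i}$. Then

$$\sum_{i=0}^lL_iT_{l-i}=0\qquad(l\ge1).\tag{A.3}$$

By Leibniz's rule, $T_l$ has order at most $2l$, and its coefficient of $\partial^j$ has type $(l,j)$.

Choose $\kappa\in(0,1/2)$ with $\beta'=\gamma(1/2-\kappa)>\beta$. Let $\mathcal X_k=\{x\in\mathcal X:R(x)\le k^{1/2-\kappa}\}$. Then $F_0(\mathcal X_k^c)\le Ck^{-\beta'}$, and $\vartheta\le k^{-\kappa}$ on $\mathcal X_k$. On the open set $\bigcup_{x\in\mathcal X_k}J_x$ put

$$\varphi_l=k^{-l}T_lf_0,\qquad \tilde u=\sum_{0\le2l\le r}\varphi_l,$$

and put $\tilde u=0$ elsewhere.

Let $x\in\mathcal X_k$ and $y\in J_x$. Condition (ii) and Taylor's theorem give $\lambda^j|f_0^{(j)}(y)|\le Cf_0(x)$ for $j\le r$. Leibniz's rule, (ii) and the bounds of Step 1 then give

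$$\lambda^j|\varphi_l^{(j)}(y)|\le C\vartheta^{2l}f_0(x)\qquad(j\le r-2l),$$
$$\lambda^{r-2l}|\varphi_l^{(r-2l)}(y)-\varphi_l^{(r-2l)}(x)|\le C\vartheta^{2l}f_0(x)(|y-x|/\lambda)^{\beta-r}.$$

By the first bound and (2.3), $0\le\tilde u\le3f_0/2$ everywhere when $k$ is large.

The function $\varphi_l1_{J_x}$ differs from the Taylor polynomial of $\varphi_l$ at $x$ of degree $r-2l$ by at most $C\vartheta^{2l}f_0(x)(|y-x|/\lambda)^{\beta-2l}$, at every $y\in(a,b)$. On $J_x$ this follows from the second bound. Off $J_x$ it follows from the first, because $|y-x|\ge\lambda$. Hence, by (A.2),

$$\int_{J_x}h_k(x;z)\varphi_l(z)\,dz=\sum_{j\le r-2l}\sum_ik^{-i}c_{i,j}(x)\varphi_l^{(j)}(x)+O(\vartheta^\beta f_0(x)).$$

For each $i$ with $2i\le r-2l$, the terms on the right add up to $k^{-i}L_i\varphi_l(x)$. The finitely many other terms are $O(\vartheta^{2i+2l}f_0(x))$, with $2i+2l\ge r+1\ge\beta$. Summing over $l$ and using (A.3), we obtain

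$$\int_{J_x}h_k(x;z)\tilde u(z)\,dz=f_0(x)\{1+O(\vartheta^\beta)\},\qquad x\in\mathcal X_k.\tag{A.4}$$

*Step 3: distant contributions.* Let $W=\{(x,z):z\in\mathcal X_k,\ x\in J_z\}$ and

$$\Gamma(x)=\int h_k(x;z)\tilde u(z)1\{(x,z)\notin W\}\,dz.$$

Let $z\in\mathcal X_k$. If $y=z-\lambda(z)>a$, the mass of $h_k(\cdot;z)$ to the left of $J_z$ is

$$P(Z_{k,y}\ge z)\le\lambda(z)^{-2s}\mu_{2s}(y)\le C_sk^{-2s\kappa}$$

for every positive integer $s$. If $y\le a$, this mass is zero. The same bound holds on the right. Taking $s$ large, we get $\int\Gamma\le Ck^{-\beta'}$.

On $W$, (2.3) gives $\tilde u(z)\le3f_0(x)$. So $b_{k,\tilde u}\le3f_0+\Gamma$ everywhere. For $x\in\mathcal X_k$, the contribution of $z\notin J_x$ to $b_{k,\tilde u}(x)$ is nonnegative and at most

$$3f_0(x)P(Z^*_{k,x}\notin J_x)+\Gamma(x)\le C\vartheta^\beta f_0(x)+\Gamma(x).$$

Together with (A.4), these bounds yield

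$$d_H^2(f_0,b_{k,\tilde u})\le Ck^{-\beta}\int R^{2\beta}f_0+C\int\Gamma+CF_0(\mathcal X_k^c)\le Ck^{-\beta}.$$

The mass $\rho=\int\tilde u=\int b_{k,\tilde u}$ satisfies $|\sqrt\rho-1|\le d_H(f_0,b_{k,\tilde u})$. Passing to $u_k=\tilde u/\rho$ therefore at most doubles the distance. Since $\rho\to1$, for large $k$ we have $u_k\le2f_0$ and, by (A.4), $b_{k,u_k}\ge f_0/3$ on $\mathcal X_k$. ∎

### A.2. Prior mass and proof of Theorem 2

We use the representation $U=\sum_jw_j\delta_{z_j}$ of Sethuraman (1994). Here $w_j=s_j\prod_{i<j}(1-s_i)$, and the variables $s_j\sim\mathrm{Beta}(1,\alpha)$ and $z_j\sim G$ are all independent.

**Lemma 1.** *Let $G$ have density $g$, and fix $\delta,C_0>0$. There is $C$ such that the following holds for all large $n$. Let $Y$ be a union of $S$ cells, let $k\in\Lambda$ satisfy $k\ge\log n$ and $S\sqrt k\le n$, and let $u$ be a density with $\int(u/g)^\delta u\le C_0$. Then there is a positive function $\omega$ on $Y$, with $\int_Y\omega\le n$, such that*
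$$P\big(|b_{k,U}-b_{k,u}|\le6n^{-4}\omega\text{ on }Y\big)\ge\exp\{-CS\sqrt k(\log n)^{3/2}\}.$$
*If the cells are fixed, then $\sup_Y\omega=O(n)$.*

*Proof. Reduction to finite dimension.* Divide each cell $Q$ into $m=\lceil\sqrt{k/\log n}\rceil$ equal intervals in $\theta$. There are $Sm\le n$ intervals in all. Let $Q'$ be one of them, with midpoint $\theta_0$.

If $|\theta+it-\theta_0|<|Q'|$, then $\theta\in3Q$ and $t^2M''(\theta)\le m^{-2}$. The characteristic function of the NEF at parameter $\theta$ satisfies

$$\Big|e^{-M(\theta)}\int e^{(\theta+it)y}\nu(dy)\Big|\ge1-\tfrac12t^2M''(\theta)\ge e^{-1/m^2}.$$

So $M$ extends holomorphically to this disc. As a function of the natural parameter, $H_k(\cdot;z)$ extends to $e^{-kM(\zeta)}\int_{[z,\infty)}e^{k\zeta y}\nu_k(dy)$, whose modulus is at most $e^{k/m^2}\le n$. Its coefficients $a_j(z)$ in powers of $(\zeta-\theta_0)/|Q'|$ are real and bounded by $n$.

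Assign each $x\in Y$ to the first interval $Q'$ containing $\theta(x)$, and put $\omega(x)=1/(|Q'|V(x))$. Since $d\theta=dx/V(x)$, we have $\int_Y\omega\le Sm$. For fixed cells, $\sup_Y\omega=O(m)$. Differentiating the series gives

$$h_k(x;z)=\omega(x)\sum_{j\ge1}ja_j(z)y^{j-1},\qquad y=\frac{\theta(x)-\theta_0}{|Q'|}\in[-\tfrac12,\tfrac12].$$

The terms with $j>d=\lceil10\log n\rceil$ contribute at most $n^{-4}$ to the sum. Collect the numbers $a_j(z)/n$, for $1\le j\le d$ and all $Q'$, in a vector $\Phi(z)\in[-1,1]^N$. Here $N=Smd\le CS\sqrt{k\log n}\le n^2$. Since $\sum_jj2^{1-j}=4$, it suffices to prove

$$P\Big(\Big\|\int\Phi\,dU-\int\Phi u\Big\|_\infty\le3\tau\Big)\ge n^{-C(N+1)},\qquad\tau=n^{-5}/3.\tag{A.5}$$

*The atoms.* Let $A=\max\{1,(2C_0/\tau)^{1/\delta}\}$, and let $\bar u$ be $u$ conditioned on $\{u\le Ag\}$. Markov's inequality gives $\|u-\bar u\|_1\le\tau$ and $\bar u\le2Ag$. Let $\mathcal Z$ be the set of $(z_1,\ldots,z_{N+1})$ for which the convex hull of the $\Phi(z_j)$ comes within $\tau$ of $\int\Phi\bar u$.

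Draw $n_1=\lceil2N/\tau^2\rceil$ independent points from $\bar u$. By Chebyshev's inequality, the average of $\Phi$ over them is within $\tau$ of $\int\Phi\bar u$ with probability at least $1/2$. By Carathéodory's theorem, some $N+1$ of the points then form an element of $\mathcal Z$. A union bound gives $\bar u^{\otimes(N+1)}(\mathcal Z)\ge\frac12n_1^{-N-1}$. Hence

$$G^{\otimes(N+1)}(\mathcal Z)\ge\tfrac12(2An_1)^{-N-1}\ge n^{-C(N+1)}.$$

*The weights.* Suppose the first $N+1$ atoms of $U$ lie in $\mathcal Z$, with corresponding convex weights $w_j^\circ$. Put $s_j^\circ=w_j^\circ/\sum_{i\ge j}w_i^\circ$, with $0/0=1$. Stick-breaking weights are the law of the first success in independent trials. By coupling the trials, if $|s_j-s_j^\circ|\le\tau/(2N+2)$ for all $j\le N+1$, then $\|w-w^\circ\|_1\le\tau$, and the event in (A.5) occurs.

A subinterval of $[0,1]$ of length $\ell$ has $\mathrm{Beta}(1,\alpha)$ probability at least $\min(1,\alpha)\ell^{\max(1,\alpha)}$. So the condition on the $s_j$ has probability at least $n^{-C(N+1)}$. This proves (A.5). ∎

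We also need an elementary inequality. For $y\ge1/3$,

$$2(y^{-1/2}-1)=(1-y)+(1+2y^{-1/2})(1-\sqrt y)^2\le(1-y)+5(1-\sqrt y)^2.$$

Let $q$ be a density and $D\subset\{q\ge f_0/3>0\}$. Take $y=q/f_0$, and use $\int_{D^c}q\le2d_H^2(f_0,q)+2F_0(D^c)$. This gives

$$2\int_Df_0\big\{(f_0/q)^{1/2}-1\big\}\le7d_H^2(f_0,q)+F_0(D^c).\tag{A.6}$$

*Proof of Theorem 2.* Let $I\subset(a,b)$ be a compact interval outside which $f_0$ vanishes, and cover it by a fixed finite union $Y$ of cells. Let $u^\circ$ be the uniform density on a compact subinterval of $(a,b)$ with $I$ in its interior. By (A.1) and Chebyshev's inequality, $b_{k,u^\circ}\ge c_0>0$ on $I$ for large $k$.

Put $q=b_{k,u_k}$ and $n=\lceil k^{\beta+1}\rceil$. Apply Lemma 1 with $\delta=1$ to $u=(1-1/n)u_k+u^\circ/n$, which is uniformly bounded and has fixed compact support. With probability at least $\exp\{-C\sqrt k(\log k)^{3/2}\}$,

$$b_{k,U}\ge(1-1/n)q+c_0/(2n)\quad\text{on }I.$$

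On this event, with $D=\{q\ge f_0/3>0\}$,

$$KL(f_0,b_{k,U})\le\int_Df_0\log(f_0/q)+2/n+F_0(D^c)\log(Cn).$$

Since $\log y\le2(\sqrt y-1)$, (A.6) and Theorem 1 bound this by $Ck^{-\beta}$. ∎

The next lemma controls the cost of giving an observation its own cluster.

**Lemma 2.** *If $f_0$ is $\beta$-regular and* (3.1) *holds, then for some $\delta'>0$,*
$$\sup_{k\in\Lambda,\,k\ge1}\int(f_0/b_{k,G})^{\delta'}f_0<\infty.$$

*Proof.* Let $x\in\mathcal X$ and $k\ge1$. By (A.1) and Cauchy's inequality, $m_2(x)\le2R^4\lambda^2$. Hence $P(|Z^*_{k,x}-x|<2R^2\lambda)\ge1/2$. By unimodality, $t\mapsto P(|Z^*_{k,x}-x|<t)$ is concave, so $P(Z^*_{k,x}\in J_x)\ge1/(4R^2)$.

Put $\Psi(x)=\int_{J_x}(f_0/g)^\delta(z)h_k(x;z)\,dz$. Hölder's inequality and (2.3) give

$$(4R^2)^{-1-\delta}\le\Big(\int_{J_x}\frac{g(z)}{f_0(z)}h_k(x;z)\,dz\Big)^\delta\Psi(x)\le\Big(\frac{2b_{k,G}(x)}{f_0(x)}\Big)^\delta\Psi(x).$$

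Thus $(f_0/b_{k,G})^\delta\le CR^{2+2\delta}\Psi$. Also $\int f_0\Psi\le2\int(f_0/g)^\delta f_0$, by (2.3) and $\int h_k(x;z)\,dx=1$. Raise the pointwise bound to the power $s=\min\{1/2,\gamma/(4+4\delta)\}$ and apply the Cauchy-Schwarz inequality. The lemma follows with $\delta'=s\delta$. ∎

### A.3. Construction of tests

Let $\pi$ be the prior on $(k,U)$, and put

$$\mathcal N_n(\epsilon)=\int_{d_H(b_{k,U},f_0)>20\epsilon}\ \prod_{i=1}^n\frac{b_{k,U}(X_i)}{f_0(X_i)}\,d\pi.$$

**Lemma 3.** *Assume* (P), *let $f_0$ be any density, and fix $c_1\in(0,1)$. For all large $n$, and all $0<\epsilon\le1/10$ with $n\epsilon^2\ge n^{c_1}$ and $S(\epsilon^2)\le n$, there is a test $\phi_n$ such that, under $f_0$,*
$$E\phi_n\le e^{-n\epsilon^2},\qquad E[(1-\phi_n)\mathcal N_n(\epsilon)]\le2e^{-c_1n\epsilon^2/8}.$$

*Proof. Step 1: the sieve.* Let $N=\lceil n\epsilon^2/(4\log n)\rceil$, so that $N\log n\le n\epsilon^2/2$ for large $n$. The sieve is the event $\sum_{j>N}w_j\le1/n$. The variable $-\log\sum_{j>N}w_j$ is gamma with shape $N$ and rate $\alpha$. So the complement of the sieve has prior probability at most

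$$(\alpha\log n)^N/N!\le(e\alpha\log n/N)^N\le n^{-c_1N/2}\le e^{-c_1n\epsilon^2/8}.\tag{A.7}$$

*Step 2: crossings.* Let $k\le k'$ belong to $\Lambda_0$. By (P), $k'Z_{k',x}$ can be realized as the sum of independent variables $kZ_{k,x}$ and $(k'-k)Z_{k'-k,x}$, the second being absent if $k=k'$. For this pair, the likelihood ratio of $x_2$ against $x_1<x_2$ is increasing in the sum. The Neyman-Pearson lemma gives

$$H_k(x_1;z)\le H_{k'}(x_1;z')\ \Longrightarrow\ H_k(x_2;z)\le H_{k'}(x_2;z').$$

So the difference of two such functions cannot have signs $+,-,+$ at three increasing points. Consequently the sets $\{(x,y):y\le H_k(x;z)\}$, for $k\in\Lambda_0$ and $z\in(a,b)$, shatter no three points. By the lemma of Sauer (1972), they pick out at most $m^2$ subsets of any $m\ge2$ points.

*Step 3: orders $k\le n^3$.* Let $Y$ be a union of at most $n$ cells with $F_0(Y^c)\le\epsilon^2$. Divide each cell into $n^5$ equal intervals in $\theta$. Apply Step 2 to the endpoints of these intervals, paired with the levels $jn^{-7}$, $1\le j\le n^7$. The pairs $(k,z)$ with $k\le n^3$ fall into at most $4n^{26}$ classes. Within a class, the difference $\Delta$ of two functions $H_k(\cdot;z)$ satisfies $|\Delta|\le n^{-7}$ at all endpoints.

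Regard these as functions of $\theta$. Then

$$|\partial_\theta^2H_k|=\big|E\big[1\{Z_{k,x}\ge z\}\{k^2(Z_{k,x}-x)^2-kM''\}\big]\big|\le kM''.$$

So $|\Delta''|\le2n^3/|Q|^2$ on a cell $Q$. On each small interval, the mean value theorem gives $\int|\Delta'|\le2n^{-7}+2n^3n^{-10}=4n^{-7}$. There are at most $n^6$ intervals. Two kernels in one class are therefore within $4/n$ in $L_1(Y)$.

Group the members of the sieve with $k\le n^3$ according to the classes of $(k,z_j)$ and the integers $\lfloor nNw_j\rfloor$, for $j\le N$. There are at most $n^{30N}\le e^{15n\epsilon^2}$ groups. Each has diameter at most $7/n$ in $L_1(Y)$.

For a density $f$, let $\bar f$ be the law obtained by collapsing $Y^c$ to one point. After collapsing, each group has Hellinger diameter at most $\sqrt{14/n}\le4\epsilon$. With $\bar d=d_H(\bar f,\bar f_0)$ we have $\int_{Y^c}f\le(\bar d+\epsilon)^2$, and hence $d_H^2(f,f_0)\le3\bar d^2+3\epsilon^2$. Thus $d_H(f,f_0)>20\epsilon$ implies $\bar d>11\epsilon$. A group containing such an $f$ lies, after collapsing, in a Hellinger ball at distance at least $6\epsilon$ from $\bar f_0$.

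Hellinger balls are convex. By the theorem of Le Cam and Birgé, a density can be tested against a convex set at Hellinger distance $d$ with both errors at most $e^{-nd^2/2}$ (Ghosal and van der Vaart (2017, Appendix D)). The maximum of these tests over the relevant groups has type I error at most $e^{-3n\epsilon^2}$, and type II error at most $e^{-18n\epsilon^2}$ on those groups.

*Step 4: orders $k>n^3$.* Fix a compact interval $I\subset(a,b)$ with $F_0(I)\ge0.9$. Divide it into $\lceil n|I|\rceil$ equal pieces, whose length is between $1/(2n)$ and $1/n$ for large $n$. Let $\mathcal E$ consist of the sets obtained from $I$ by deleting at most $6N$ pieces. Then $|\mathcal E|\le n^{7N}\le e^{0.035n}$. The deleted length is $O(1/\log n)$, so by absolute continuity every set in $\mathcal E$ has $F_0$-probability at least $0.8$ for large $n$.

Chebyshev's inequality bounds $H_k(x;z)$ for $x<z$, and $1-H_k(x;z)$ for $x>z$, by $V(x)/[k(x-z)^2]$. For $k>n^3$, the kernel $h_k(\cdot;z)$ therefore gives mass at most $C/n$ to $I\setminus[z-1/n,z+1/n]$. For a member of the sieve, delete the pieces that meet $[z_j-1/n,z_j+1/n]$ for some $j\le N$. This leaves a set in $\mathcal E$ of $b_{k,U}$-probability at most $0.2$.

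Reject when some set in $\mathcal E$ contains at most half of the observations. By Hoeffding's inequality, the type I error is at most $e^{0.035n-0.18n}\le e^{-14n\epsilon^2}$. The type II error is at most $e^{-0.18n}\le e^{-18n\epsilon^2}$.

Let $\phi_n$ be the maximum of the tests in Steps 3 and 4. The two bounds follow from their errors, (A.7) and Fubini's theorem. ∎

### A.4. Proofs of Theorems 3 and 4

Let $\mathcal D_{n,k}$ be the expectation of $\prod_{i\le n}b_{k,U}(X_i)/f_0(X_i)$ over $U\sim DP(\alpha G)$, and let $\mathcal D_n=\int\mathcal D_{n,k}\,dp(k)$. Then

$$\pi_B\big(d_H(b_{k,U},f_0)>20\epsilon\mid X_1,\ldots,X_n\big)\le\phi_n+(1-\phi_n)\mathcal N_n(\epsilon)/\mathcal D_n.\tag{A.8}$$

Take any sequence of values of $\epsilon$ allowed in Lemma 3. Markov's inequality and the Borel-Cantelli lemma show that, almost surely,

$$\phi_n\to0\quad\text{and}\quad(1-\phi_n)\mathcal N_n(\epsilon)\le e^{-c_1n\epsilon^2/16}\ \text{ eventually}.\tag{A.9}$$

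It remains to bound $\mathcal D_n$ from below.

*Proof of Theorem 3.* Let $n$ be large, $t=1/\log n$ and $S=S(t\epsilon_n^2)$. The sequence $K_n$ grows at least as a power of $n$. So (3.2) implies $n\epsilon_n^2\ge n^{c_1}$ for some $c_1\in(0,1)$, and $S\sqrt{2K_n}\le n$.

Fix $k\in\Lambda\cap[K_n,2K_n]$ and put $q=b_{k,u_k}$. Let $Y$ be a union of $S$ cells with $F_0(Y^c)\le t\epsilon_n^2$. Since $u_k\le2f_0$, (3.1) allows us to apply Lemma 1 to $u_k$. Put

$$D=\{x\in Y:\ q(x)\ge f_0(x)/3,\ f_0(x)\ge n^{-2}\omega(x)\}.$$

Since $\beta'>\beta$, Theorem 1 and $\int_Y\omega\le n$ give

$$F_0(D^c)\le t\epsilon_n^2+Ck^{-\beta'}+1/n\le Ct\epsilon_n^2.\tag{A.10}$$

By Lemma 1 and (3.2), $b_{k,U}\ge(1-18n^{-2})q$ on $D$ with prior probability at least $e^{-Cn\epsilon_n^2}$.

By the predictive rule of the Dirichlet process, the conditional law of a new latent variable given $j$ earlier ones is at least $\alpha G/(\alpha+j)$. So adding an observation $x$ to a sample of size $j<n$ multiplies the marginal likelihood, given $k$, by at least $\alpha b_{k,G}(x)/(\alpha+n)$. Start with the observations in $D$ and add the others one at a time. This gives

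$$\mathcal D_{n,k}^{-1}\le2e^{Cn\epsilon_n^2}\prod_{i=1}^n\xi(X_i),\qquad\xi=\begin{cases}f_0/q&\text{on }D,\\(1+n/\alpha)f_0/b_{k,G}&\text{on }D^c.\end{cases}$$

We now bound $E\xi(X_1)^t$. For $t\le1/2$, concavity gives $y^t-1\le2t(\sqrt y-1)$. Hence (A.6), (A.10) and Theorem 1 yield

$$\int_D\xi^tf_0\le1+Ct\epsilon_n^2.$$

For $t\le\delta'$ and $y\ge0$ we have $y^t\le e^{1/\delta'}(1+y^{\delta'}/n)$, as is seen by comparing $y$ with $n^{1/\delta'}$. Also $(1+n/\alpha)^t\le C$. Hence Lemma 2 and (A.10) yield

$$\int_{D^c}\xi^tf_0\le C\{F_0(D^c)+1/n\}\le Ct\epsilon_n^2.$$

By independence, $E\mathcal D_{n,k}^{-t}\le e^{Ctn\epsilon_n^2}$, uniformly in $k\in\Lambda\cap[K_n,2K_n]$. Restrict $p$ to this interval and apply Jensen's inequality to $y\mapsto y^{-t}$. With (3.2), this gives

$$E\mathcal D_n^{-t}\le p([K_n,2K_n])^{-t}e^{Ctn\epsilon_n^2}\le e^{C_1tn\epsilon_n^2}.\tag{A.11}$$

Therefore $P(\mathcal D_n<e^{-(C_1+1)n\epsilon_n^2})\le e^{-n\epsilon_n^2/\log n}$, which is summable. Take $\epsilon=C_*\epsilon_n/20$, with $C_*$ so large that $c_1(C_*/20)^2/16>C_1+1$. This sequence is allowed in Lemma 3, because $S(\epsilon^2)\le S\le n$. The first assertion follows from (A.8) and (A.9).

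Finally, (A.11) and Jensen's inequality give $E(-\log\mathcal D_n)\le C_1n\epsilon_n^2$. By the chain rule, the left side equals $\sum_{i=0}^{n-1}E\,KL(f_0,\hat f_i)$. ∎

*Proof of Theorem 4.* Fix $0<\epsilon\le1/10$ and take $c_1=1/2$ in Lemma 3. The Kullback-Leibler property implies that, for every $\eta>0$, almost surely $\mathcal D_n\ge e^{-n\eta}$ eventually (Schwartz (1965); see Ghosh and Ramamoorthi (2003, Sec. 4.4)). Take $\eta<\epsilon^2/32$ and apply (A.8) and (A.9). ∎
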